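# A cubic time–approximation trade-off for the non-negative quadratic 0–1 knapsack problem on graphs of given width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the quadratic 0–1 knapsack problem (QKP) with non-negative costs on an $n$-vertex graph that comes with a tree decomposition of width $w$. Under the randomized Exponential Time Hypothesis, no algorithm finds, for given $r$, an $r$-approximation in time $2^{O(w/(r^3\log^{15}r))}n^{O(1)}$, where the hidden constants are independent of $r$. This holds even for vertex series–parallel graphs with unit weights and 0–1 costs. The exponent 3 is best possible: for every sufficiently large $r$, a randomized algorithm finds an $r$-approximation in time $2^{O(w\log^{10}r/r^3)}$ times a fixed polynomial. Hence, under the same hypothesis, the best ratio attainable in randomized polynomial time, as a function of $\lambda=2+w/\log n$ alone, is $\lambda^{1/3}$ up to powers of $\log\lambda$.

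*Keywords:* Quadratic knapsack problem; Densest subgraph; Treewidth; Approximability; Exponential Time Hypothesis

## 1. Introduction

The *quadratic 0–1 knapsack problem* (QKP) goes back to Gallo et al. [8]. For a graph $G=(V,E)$ with $n$ vertices, it reads

$$
\begin{aligned}
\text{maximize }\ & \sum_{i\in V}c_ix_i+\sum_{(i,j)\in E}c_{ij}x_ix_j\\
\text{subject to }\ & \sum_{i\in V}a_ix_i\le b,\qquad \mathbf x\in\{0,1\}^n .
\end{aligned}
$$

In this paper the *weights* $a_i\le b$ and the *costs* $c_i,c_{ij}$ are non-negative integers. Unit weights, $c_i=0$ and $c_{ij}\in\{0,1\}$ give the *densest $k$-subgraph problem* (DkS). An *$r$-approximation* is a feasible solution whose value is at least $1/r$ times the optimum.

Rader and Woeginger [15] gave a fully polynomial time approximation scheme (FPTAS) for edge series–parallel graphs. They also proved strong NP-hardness for vertex series–parallel graphs, and proposed to exploit the structure of $G$ further. Pferschy and Schauer [14] extended the FPTAS to graphs of bounded treewidth. Dynamic programs of this kind spend a factor $2^{O(w)}$ on a tree decomposition of width $w$. We ask how much of this factor can be saved by accepting a worse ratio.

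Most earlier work measures the ratio in terms of $n$. For DkS, Feige et al. [6] obtained a ratio slightly below $n^{1/3}$, and Bhaskara et al. [1] obtained $O(n^{1/4+\varepsilon})$. Taylor [16] derived the ratio $O(n^{2/5+\varepsilon})$ for QKP. Polynomial lower bounds are known for semidefinite hierarchies [2,11]. Against arbitrary algorithms, Manurangsi [12] excluded the ratio $n^{1/(\log\log n)^c}$ for some constant $c$ under the Exponential Time Hypothesis (ETH). Chalermsook et al. [3] excluded the ratio $k^{o(1)}$ in fixed-parameter time under Gap-ETH. Both of these bounds are subpolynomial and far from the known algorithms. For the independent set problem, by contrast, the trade-off between time and ratio is essentially known [4].

We determine this trade-off for QKP in terms of the width. Our main result is the lower bound (Theorem 5.1). Under randomized ETH, accepting the ratio $r$ divides the exponent $w$ by at most $r^3$ times a power of $\log r$, provided that the degree of the polynomial factor in the running time does not depend on $r$. The hard graphs are complete bipartite, as in the NP-hardness proof of [15]. We also give a randomized algorithm that matches the bound up to powers of $\log r$ (Theorem 4.3).

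For polynomial time, put $\lambda=2+w/\log n$. The ratio $O(\lambda^{1/3}\log^4\lambda)$ is attainable, and under randomized ETH the ratio $O(\lambda^{1/3}/\log^6\lambda)$ is not. The hard instances have width a large multiple of $\log n$. Thus the lower bound concerns guarantees in terms of $\lambda$, and it does not improve on [12] in terms of $n$.

*Organization of the paper.* Section 2 fixes the terminology. Section 3 treats a single bag of a tree decomposition, and Section 4 derives the algorithm for the whole graph. Section 5 proves the lower bound and is independent of Sections 3 and 4. Section 6 lists some open questions.

## 2. Tree decompositions and bipartite instances

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. All constants hidden in asymptotic notation are absolute. Randomized algorithms succeed with probability at least $2/3$. *Randomized ETH* states that, for some $\varepsilon>0$, no randomized algorithm decides 3SAT with $\nu$ variables in time $O(2^{\varepsilon\nu})$.

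A *tree decomposition* of $G$ lets every vertex occupy a non-empty subtree of a rooted tree, so that the subtrees of adjacent vertices meet. The vertices that occupy a node form its *bag*. The *width* is the largest bag size minus one. Edge series–parallel graphs have decompositions of width two. A complete bipartite graph is vertex series–parallel [15]. If one of its sides $W$ has $w$ vertices, then the bags $W\cup\{j\}$, $j\notin W$, form a decomposition of width $w$.

Our algorithm works on the following normal form.

**Definition 2.1.** A *bipartite instance* has left and right vertices with integer weights in $[B]$, and costs $c_{ij}\ge0$ between left vertices $i$ and right vertices $j$. Every left vertex occupies a subtree of a rooted tree, and every bag has at most $w+1$ left vertices. Every right vertex $j$ *sits* at one node, whose bag contains all $i$ with $c_{ij}>0$.

A *pair* $(S,T)$ consists of a set of left vertices and a set of right vertices. Its cost is $c(S,T)=\sum_{i\in S,j\in T}c_{ij}$ and its weight is $a(S)+a(T)$. Its *density* is cost divided by weight. We write OPT for the largest cost of a pair with $a(S)\le B$ and $a(T)\le B$.

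The bound $B$ will be $2n$, so running times polynomial in $B$ count as polynomial. In Sections 3 and 4 we assume $w\ge1$ and fix an integer $\rho$ with $2\le\rho\le n$. We call a running time *admissible* if it is at most $2^{O(w\log\rho/\rho^3)}$ times a polynomial in the input size.

## 3. An algorithm for a single bag

Let $W$ be a set of at most $w+1$ left vertices, let $1\le s\le|W|$, and let $1\le B'\le B$. Discard the right vertices of weight above $B'$. For $S\subseteq W$ define

$$g(S)=\max\{c(S,T):a(T)\le B'\},\qquad v=\max\{g(S):S\subseteq W,\ |S|\le s\}.$$

The value $g(S)$ is computed by the usual knapsack dynamic program. Assume $v>0$, and let $(S^*,T^*)$ attain $v$.

We will list *candidates* $S$ of cardinality $O(s)$, one of which has $g(S)=\Omega(v/(\rho\log\rho))$. The use of high degrees and of neighborhoods follows [6], and guessing several vertices at once appears in [1]. The additional ingredient here is the distribution from which the guesses are drawn.

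### 3.1. Deterministic candidates

Put $p=s/|W|$. If $p\le\rho^{-2}$, we list all sets of at most $\lceil s/\rho\rceil\le|W|/\rho^3+1$ vertices. This takes admissible time, and the best such subset of $S^*$ has value at least $v/\rho$.

Otherwise, take a set $T$ that attains $g(W)$, and list the $s$ vertices with the largest $c(i,T)$. This candidate has value at least $p\,g(W)$, which suffices if $p\ge1/\rho$ or $g(W)\ge\rho v$. The further candidates are generated only if $p<1/\rho$, and in their analysis we may assume

$$\rho^{-2}<p<\rho^{-1},\qquad g(W)<\rho v.\tag{1}$$

Define the *size* of a right vertex $j$ as

$$\sigma_j=a_j/B'+c(W,j)/g(W).$$

Then $\sigma_j\le2$ and $\sigma(T^*)\le2$. The vertices $j\in T^*$ with $c(S^*,j)<v\sigma_j/4$ contribute at most $v/2$ to $c(S^*,T^*)$. For the others, $c(S^*,j)/\sigma_j$ lies between $v/4$ and $g(W)$. We group them by powers of two. By (1), there are a number $\psi=g(W)/2^x\ge g(W)/(8\rho)$, with integer $x\ge0$, and a set $T_1\subseteq T^*$ such that

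$$\psi\sigma_j\le c(S^*,j)<2\psi\sigma_j\quad(j\in T_1),\qquad \psi\,\sigma(T_1)=\Omega(v/\log\rho).\tag{2}$$

The algorithm tries all $O(\log\rho)$ possible values of $\psi$. Note that every right vertex satisfies

$$c(W,j)\le8\rho\psi\sigma_j.\tag{3}$$

Put $\theta=\psi/(32\rho)$, and say that $S$ *serves* $j$ if $c(S,j)\ge\theta\sigma_j$. Suppose that $S$ serves vertices of total size at least $\xi$, where $\xi\le2$. A minimal family of served vertices of size at least $\xi$ has size at most 4, and hence weight at most $4B'$. It splits into $O(1)$ parts of weight at most $B'$, so $g(S)=\Omega(\theta\xi)$. By (2), it therefore suffices to serve a total size of $\Omega(\sigma(T_1))$.

Associate with each $i\in W$ the set of right vertices served by $\{i\}$. The next candidate consists of $s$ vertices chosen by the greedy algorithm for maximum coverage, which has guarantee $1-1/e$ [13]. This candidate suffices if at least half of $T_1$, by size, is served by single vertices of $S^*$.

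In the remaining case there is a set $T_2\subseteq T_1$ with $\sigma(T_2)\ge\sigma(T_1)/2$ and $c_{ij}<\theta\sigma_j$ for all $i\in S^*$, $j\in T_2$. From now on we replace every cost $c_{ij}\ge\theta\sigma_j$ by zero, keeping the sizes fixed. This does not affect the costs between $S^*$ and $T_2$.

For each right vertex $j$, order $W$ by non-increasing $c_{ij}$. Let $e_j$ be the length of the shortest prefix that serves $j$. Discard $j$ if there is no such prefix or if $e_j>s$. No vertex of $T_2$ is discarded, because $S^*$ serves it. We have $e_j\ge2$, and the first $e_j-1$ costs sum to less than $\theta\sigma_j$. Consequently,

$$\text{the }\rho e_j\text{ largest costs at }j\text{ sum to at most }2\rho\theta\sigma_j=\psi\sigma_j/16.\tag{4}$$

Let $Z=\sum_j\sigma_jp^{e_j}$. A uniformly random $2s$-subset of $W$ contains the first $e_j$ vertices in the order of $j$ with probability at least $p^{e_j}$. The method of conditional expectations thus yields a candidate of cardinality $2s$ that serves a total size of at least $Z$. It remains to handle the case

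$$Z<\sigma(T_2).\tag{5}$$

### 3.2. Random candidates

Start with $S=\emptyset$ and perform the following step $s$ times:

- Choose a right vertex $j$ with probability $\sigma_jp^{e_j}/Z$.
- Choose an integer $x\ge1$ with probability $2^{-x}$.
- Add to $S$ the first $\min\{2^x,|W|\}$ vertices in the order of $j$.

For every set $S$ that occurs and has $|S|\le128s$, we list all sets $S\cup Q$, where $Q$ is a possibly empty interval of at most $128s$ vertices in one of the orders.

Put $M=\psi\,\sigma(T_2)$, and call a set $S$ *successful* if $c(S,T_2)\ge M/(8\rho)$. By (2), a successful candidate suffices. Let

$$S_0=\{i\in S^*:c(i,T_2)\ge M/(8s)\}.$$

Every set with at least $s/\rho$ vertices of $S_0$ is successful.

**Lemma 3.1.** *Under (1)–(5), a successful candidate is listed with probability at least $\rho^{-9s/\rho^2}$.*

**Proof.** Let $S$ be unsuccessful. Then $c(S_0\setminus S,T_2)\ge M-M/8-M/16\ge3M/4$. Call $j\in T_2$ *useful* if $c(S_0\setminus S,j)\ge\psi\sigma_j/4$. The other vertices contribute at most $M/4$. By (2) and (5), the useful vertices therefore have total size at least $\sigma(T_2)/4>Z/4$.

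Fix a useful $j$. For $u\ge0$ let $P(u)=\{i:c_{ij}>u\}$ and $z(u)=|P(u)\cap(S_0\setminus S)|$. Then $\int z(u)\,du\ge\psi\sigma_j/4$. By (4), the values $u$ with $z(u)<\rho e_j$ contribute at most $\psi\sigma_j/16$ to this integral. By (3), those with $z(u)<|P(u)|/(64\rho)$ contribute at most $\psi\sigma_j/8$. Hence some prefix $P_j$ contains $z_j$ vertices of $S_0\setminus S$, where

$$z_j\ge\rho e_j\ge2\rho,\qquad |P_j|\le64\rho z_j .$$

The probability that a step chooses $j$ and a prefix of length between $|P_j|$ and $2|P_j|$ is at least

$$\frac{\sigma_j}{Z}\cdot\frac{\rho^{-2z_j/\rho}}{128\rho z_j}\ \ge\ \frac{4\sigma_j}{Z}\,\rho^{-9z_j/\rho}.\tag{6}$$

Here we used (1), and the inequality $512\rho^2\xi\le\rho^{11+\xi}\le\rho^{7\xi}$ for $\xi=z_j/\rho\ge2$.

For an integer $0\le y<s/\rho$, say that $S$ has *credit* $y$ if $|S\cap S_0|\ge y$ and $|S|\le128\rho y$. We claim that from such a set, with at least $s-y$ steps left, the success probability is at least $\rho^{-9(s/\rho-y)/\rho}$. We use downward induction on $y$. The claim is clear if $S$ is successful.

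Suppose next that $y+z_j\ge s/\rho$ for some useful $j$. If $|P_j|\le128s$, then $S\cup P_j$ is a successful candidate. Otherwise $P_j$ splits into at most $|P_j|/(64s)$ intervals of length at most $128s$. One of them contains at least $s/\rho$ vertices of $S_0$ and gives a successful candidate.

In the remaining case, the event in (6) leads to a set of credit $y+z_j$ for every useful $j$. These events are disjoint, and the numbers $4\sigma_j/Z$ sum to at least 1. The claim follows from the induction hypothesis. The empty set has credit 0, which proves the lemma. □

Since $s<|W|/\rho$, an admissible number of repetitions makes the failure probability at most $1/(10B)$. We return the candidate with the largest value $g(S)$ under the original costs.

**Theorem 3.2.** *In admissible time one can find a pair $(S,T)$ with $S\subseteq W$, $|S|=O(s)$ and $a(T)\le B'$ whose cost is $\Omega(v/(\rho\log\rho))$ with probability at least $1-1/(10B)$.*

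## 4. An algorithm for graphs of given width

We first find one dense pair, and then collect such pairs greedily.

**Lemma 4.1.** *For a bipartite instance, one can find in admissible time a pair of weight $O(B)$ whose density is $\Omega(\mathrm{OPT}/(B\rho\log^3\rho))$ with probability at least $1-1/(10B)$.*

**Proof.** Put $q=w+1$. A left vertex is *light* if $a_i\le B/q$, *heavy* if $a_i>\rho^3B/q$, and *medium* otherwise. We run three procedures and keep the densest resulting pair whose weight is at most a suitable constant times $B$.

(A) Compute a pair of maximum density among all pairs whose left vertices are light, without any weight bound. This is a parametric minimum cut problem [7]. Place each of its left vertices at the highest node that it occupies, and each of its right vertices at the node where it sits. By subdividing and duplicating nodes, we may assume that the tree is binary and that at most one vertex is placed at each node.

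Repeatedly cut off a lowest subtree that holds weight at least $B$. Each such part holds weight at most $3B$, and a part of weight less than $B$ may remain at the root. To each part that was cut off, add the chosen left vertices in the bag of its top node. They weigh at most $B$. Now every cost of the pair occurs within a part, and the total weight has at most doubled. So some part retains half of the density and has weight at most $4B$.

(B) Compute the best pair with $a(S),a(T)\le B$ such that every bag contains at most $2q/\rho^3$ vertices of $S$. As in [14,15], this is done by dynamic programming from the leaves to the root. A state consists of a node, the intersection of $S$ with its bag, and the two weights used so far. There are $2^{O(w\log\rho/\rho^3)}$ possible intersections, so the time is admissible.

(C) Apply Theorem 3.2, for all $s$ and $B'$, to every set $W$ that consists of the vertices of one bag with weights in one class $(2^{x-1},2^x]$.

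For the analysis, let $(S^*,T^*)$ attain OPT. The set $S^*$ has at most $q/\rho^3$ heavy vertices and at most $q$ medium vertices. The medium vertices fall into $O(\log\rho)$ weight classes.

We assign levels to medium vertices of $S^*$ by recursively splitting the tree into connected *regions*, starting with the whole tree. Such a vertex *belongs* to a region if all nodes that it occupies lie in the region. In each region, choose a centroid node such that at most half of the vertices belonging to the region belong to any one component left by its removal. The vertices that belong to the region and occupy this node receive the current level. The components are the regions of the next level. We stop after $\lceil3\log\rho\rceil$ levels.

At most $q/\rho^3$ vertices belong to each final region. Hence the heavy vertices and the medium vertices without a level form a set permitted in (B). The light vertices form a set permitted in (A). The rest of $S^*$ splits into $O(\log^2\rho)$ sets by level and weight class. One of all these sets, say $S'$, has $c(S',T^*)=\Omega(\mathrm{OPT}/\log^2\rho)$. In the first two cases we are done.

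Otherwise $S'$ has a single level and a single weight class. For each region $Q$ of that level, let $S_Q\subseteq S'$ be the vertices that belong to $Q$, and let $T_Q\subseteq T^*$ be the vertices that sit in $Q$. These pairs are disjoint, and their costs sum to $c(S',T^*)$. So one of them has density at least $c(S',T^*)/(2B)$. Its set $S_Q$ lies in one bag. For $s=|S_Q|$ and $B'=a(T_Q)$, procedure (C) finds, with the stated probability, a pair of weight $O(a(S_Q)+a(T_Q))$ and cost $\Omega(c(S_Q,T_Q)/(\rho\log\rho))$. □

**Lemma 4.2.** *For a bipartite instance, one can find in admissible time a pair of weight $O(B)$ whose cost is $\Omega(\mathrm{OPT}/(\rho\log^3\rho))$ with probability at least $9/10$.*

**Proof.** Apply Lemma 4.1, set the costs inside the resulting pair to zero, and repeat. Stop when the weights of the pairs sum to at least $B$, or when all costs are zero. There are at most $B$ rounds, and we return the union of the pairs. If less than $\mathrm{OPT}/2$ has been collected at the end, then the residual optimum was at least $\mathrm{OPT}/2$ in every round. The density bound then gives the claim. □

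Now consider an instance of QKP; we may assume $b>0$. A feasible solution contains at most one vertex of weight above $b/2$. Split the optimal value into the linear costs, the costs of the edges at this vertex, and the remaining costs. The first two parts lead to ordinary knapsack problems, one for the linear costs and one for each choice of the vertex. These are approximated within a factor of 2 by [10].

For the third part, delete the vertices of weight above $b/2$. Give each remaining vertex $i$ a left and a right copy of weight $\max\{1,\lceil na_i/b\rceil\}$, and put $B=2n$. The left copy occupies the subtree of $i$, and the right copy sits at the highest node of this subtree. Every edge has an endpoint $j$ whose highest node is occupied by the other endpoint $i$. We put its cost between the left copy of $i$ and the right copy of $j$. This gives a bipartite instance in which OPT is at least the third part.

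The pair from Lemma 4.2 corresponds to a vertex set of original weight $O(b)$, whose value is at least the cost of the pair. This set splits into $O(1)$ groups of weight at most $b/2$. The best union of two groups is feasible and keeps a constant fraction of the value. We thus obtain the ratio $O(\rho\log^3\rho)$ in admissible time. The choices $\rho=\min\{n,\Theta(r/\log^3r)\}$ and $\rho=\lceil(\lambda\log\lambda)^{1/3}\rceil$ give the following result.

**Theorem 4.3.** *Consider QKP with non-negative costs and a given tree decomposition of width $w$. For every sufficiently large $r$, a randomized algorithm finds an $r$-approximation in time $2^{O(w\log^{10}r/r^3)}$ times a fixed polynomial in the input size. Moreover, the ratio $O(\lambda^{1/3}\log^4\lambda)$, where $\lambda=2+w/\log n$, is attainable in randomized polynomial time.*

## 5. Negative results

In this section we show that the exponent 3 cannot be improved.

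**Theorem 5.1.** *Assume randomized ETH. Consider QKP with unit weights, $c_i=0$ and $c_{ij}\in\{0,1\}$, on complete bipartite graphs with $n$ vertices of which $w$ lie on the left side.*

*(a) For no computable function $f$ is there a randomized algorithm that, given an instance and $r\ge2$, finds an $r$-approximation in time*

$$f(r)\cdot2^{O(w/(r^3\log^{15}r))}\cdot n^{O(1)},$$

*with hidden constants independent of $r$.*

*(b) No randomized polynomial time algorithm has ratio $O(\lambda^{1/3}/\log^6\lambda)$, where $\lambda=2+w/\log n$.*

We reduce from GAP 2-CSP. An instance $\Phi$ has $k$ variables over an alphabet $\Sigma$ and a list of constraints on pairs of variables. It is a YES instance if it is satisfiable. It is a NO instance if every assignment satisfies less than a fraction $1-\eta$ of the constraints.

**Proposition 5.2** (Guruswami et al. [9, Theorems 1.2 and 4.1]). *There is a constant $\eta>0$ such that, under randomized ETH, no randomized algorithm distinguishes YES from NO instances in time $f(k)\,|\Phi|^{O(\sqrt k)}$ for a computable function $f$.*

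The result in [9] has the stronger exponent $k^{1-o(1)}$ and is stated under deterministic ETH. It is proved by a deterministic reduction, which also gives the randomized form.

The right vertices of our graph will be local assignments, and their neighbors will be hashed restrictions of these assignments. Graphs of local assignments and their restrictions are a standard device for DkS; see [2]. Forming local assignments from random sets of constraints follows [3,5].

The main difficulty is that a single knapsack constraint cannot stop a solution from taking many similar assignments to the same variables. We deal with this by attaching checksums to the assignments and applying the following lemma.

### 5.1. A separation lemma

Let $\mathcal G$ be a set of at most $K$ objects, where $K\ge2$. Let $\Omega$ be a finite set with the uniform distribution, and let $\sim_\omega$ be an equivalence relation on $\mathcal G$ for each $\omega\in\Omega$. A tuple $(\omega^1,\dots,\omega^R)$ *joins* two objects if they are related in the transitive closure of the union of $\sim_{\omega^1},\dots,\sim_{\omega^R}$.

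**Lemma 5.3.** *Let $0<\delta<1$, and suppose that any two distinct objects are joined by at most a fraction $1-\delta$ of $\Omega^R$. Then there are sets $\mathrm{Bad}(g)\subseteq\Omega$ for $g\in\mathcal G$ with the following properties.*

1. *Each of them has probability at most $2\log K\cdot\ln(K/\delta)/R$.*
2. *If $g\ne g'$ and $g\sim_\omega g'$, then $\omega\in\mathrm{Bad}(g)\cup\mathrm{Bad}(g')$.*
3. *Whether $\omega\in\mathrm{Bad}(g)$ depends on $\omega$ only through the relation $\sim_\omega$.*

A union bound over the other objects would lose a factor $K$ in property 1. We avoid this by combining two familiar arguments: merging components as in Borůvka's algorithm, and charging a cut to its smaller side.

**Proof.** Put $\beta=2\ln(K/\delta)/R$. Say that $\omega$ *crosses* a bipartition of a set $U\subseteq\mathcal G$ if $\sim_\omega$ relates two objects on opposite sides. We claim that every $U$ with $|U|\ge2$ has a bipartition into non-empty sets that is crossed with probability at most $\beta$.

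Suppose not; then $\beta<1$. Start with the partition of $U$ into singletons. Draw $\omega^1,\dots,\omega^R$ independently, and after each draw merge the classes that contain related objects. If there are $c\ge2$ classes, then each of them takes part in a merge with probability more than $\beta$. So the number of classes drops by at least $\beta c/2$ in expectation, and the expectation of $c-1$ is multiplied by at most $1-\beta/2$. After $R$ draws, more than one class remains with probability at most $(K-1)e^{-\beta R/2}<\delta$. This contradicts the hypothesis and proves the claim.

Now split $\mathcal G$ recursively along such bipartitions until only singletons remain. At each split choose a smaller side, and add all crossing $\omega$ to $\mathrm{Bad}(g)$ for every $g$ on that side. An object is on the chosen side at most $\log K$ times, which gives property 1. Any two objects are separated at some split, which gives property 2. Property 3 holds by construction. □

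### 5.2. Labels and traces

Let $\Phi$ have the variable set $[k]$. We may assume that $k$ is sufficiently large. Define

$$m=2^{\lceil\sqrt k\rceil},\quad t=m^2,\quad R=\lfloor m/k\rfloor,\quad \ell=\lceil\ln(2t)/\eta\rceil,\quad \Delta=k^2+1 .$$

Thus $k\le\log^2m$, $\ell=O(\log m)$ and $\Delta=O(\log^4m)$. We call the elements of $[t]$ *parties*.

**Homes.** Each party $p$ receives a *home* $H_p$ of at most $2\ell$ variables, so that the following holds.

(H) For any $\Delta$ distinct parties, at least a fraction $1-\eta$ of the constraints lie inside the home of one of them.

To see that such homes exist, let each party draw $\ell$ constraints uniformly and independently, and take their variables. Fix a set of pairs of variables that carries less than a fraction $1-\eta$ of the constraints. A party draws only constraints on these pairs with probability at most $(1-\eta)^\ell\le1/(2t)$. So (H) fails with probability at most $2^{k^2}t^\Delta(2t)^{-\Delta}<1$. We find suitable homes by trying all $2^{kt}$ choices.

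**Positions.** Let $\Omega=[m]^t$, and for $\omega\in\Omega$ let $J(\omega)=\{p:\omega_p=1\}$. Let $N$ be the least positive multiple of $|\Omega|^R$ with $2^N\ge|\Sigma|$. Encode the letters of $\Sigma$ by distinct strings of $N$ bits. An assignment then fills the *positions* $(v,z)\in[k]\times[N]$ with bits.

Give every $z\in[N]$ a *type* in $\Omega^R$, using all types equally often. The position $(v,z)$ has the type of $z$. A party $p$ *sees* a position $(v,z)$ of type $(\omega^1,\dots,\omega^R)$ if

$$v\in H_p\qquad\text{or}\qquad p\in J(\omega^1)\cup\dots\cup J(\omega^R).$$

Let $X_p$ be the set of positions seen by $p$. Then

$$|X_p|\le2\ell N+kNR/m\le(2\ell+1)N.\tag{7}$$

Let $X(\omega)$ be the set of positions seen by all parties in $J(\omega)$. By definition,

$$\text{a position of type }(\omega^1,\dots,\omega^R)\text{ lies in }X(\omega^1)\cap\dots\cap X(\omega^R).\tag{8}$$

**Registers and tags.** We single out $t+k$ sets of positions, called *registers*. The register $X_p$ is *owned* by $p$. The register $\{v\}\times[N]$ is owned by all parties $p$ with $v\in H_p$. Every party owns at most $2\ell+1$ registers and sees all their positions.

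For each register $Y$, color the strings in $\{0,1\}^Y$ greedily so that distinct strings of the same color differ in more than $N/t^2$ positions. As in the Gilbert–Varshamov bound, the number of colors is at most the volume of a Hamming ball of that radius. Since $|Y|\le kN$, this volume is at most

$$(ekt^2)^{N/t^2}\le2^{N/(2t)}.$$

A *tag* specifies one color for every register. As $t+k\le2t$, there are at most $2^N$ tags.

**Definition 5.4.** A *label* is a triple $(p,y,\tau)$ of a party $p$, a string $y\in\{0,1\}^{X_p}$ and a tag $\tau$ such that

- for every $v\in H_p$ the restriction of $y$ to $\{v\}\times[N]$ encodes a letter, and these letters satisfy all constraints inside $H_p$;
- for every register $Y$ owned by $p$, the string $y|_Y$ has the color that $\tau$ specifies for $Y$.

The label is *active* at $\omega$ if $p\in J(\omega)$. In this case its *trace* at $\omega$ is $(y|_{X(\omega)},\tau)$.

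By (7), the number of labels is at most $t\,2^{(2\ell+2)N}\le2^D$, where

$$D=(2\ell+3)N.$$

**Lemma 5.5.** *Let $\Phi$ be a NO instance, and let $T$ be a set of at most $2t$ labels. One can declare $O(|\Omega|\log^5m)$ pairs $(j,\omega)\in T\times\Omega$ exceptional so that the following holds for every $\omega$. Among the labels $j\in T$ that are active at $\omega$ and for which $(j,\omega)$ is not exceptional, fewer than $\Delta$ have any given trace.*

**Proof.** Fix a register $Y$. If the party of a label $j=(p,y,\tau)\in T$ owns $Y$, put $g_Y(j)=(y|_Y,\tau)$. Let $\mathcal G_Y$ be the set of these objects. Two objects are related by $\sim_\omega$ if their tags are equal and their strings agree on $Y\cap X(\omega)$.

We verify the hypothesis of Lemma 5.3 with $K=2t$ and $\delta=1/(kt^2)$. Objects with different tags are never joined. Two distinct objects with the same tag have strings of the same color, so these strings differ in more than $N/t^2$ positions. Each type carries $kN/|\Omega|^R$ positions. Hence more than a fraction $\delta$ of all types carry a position where the strings differ. Let $(\omega^1,\dots,\omega^R)$ be such a type. By (8), each of the relations $\sim_{\omega^1},\dots,\sim_{\omega^R}$ preserves the bit in that position. So this tuple does not join the two objects.

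We obtain sets $\mathrm{Bad}_Y(g)$ of probability at most

$$\gamma=2\log(2t)\ln(2kt^3)/R=O(\log^4m/m).$$

Declare $(j,\omega)$ exceptional if $j$ is active at $\omega$ and $\omega\in\mathrm{Bad}_Y(g_Y(j))$ for some register $Y$ owned by the party $p$ of $j$.

Since $p$ sees all of $Y$, the set $Y\cap X(\omega)$ does not depend on the coordinate $\omega_p$. By property 3, the event $\omega\in\mathrm{Bad}_Y(g_Y(j))$ is therefore independent of the event $\omega_p=1$. Hence the number of exceptional pairs is at most

$$2t\,(2\ell+1)\,\frac{\gamma}{m}\,|\Omega|=O(|\Omega|\log^5m).$$

Finally, consider two labels that are active and not exceptional at $\omega$ and have the same trace. If both of their parties own $Y$, then their objects in $\mathcal G_Y$ are related by $\sim_\omega$. By property 2 these objects are equal. Taking $Y=X_p$ shows that distinct such labels belong to distinct parties. Taking $Y=\{v\}\times[N]$ shows that they give the same letter to every variable in both homes.

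Thus $\Delta$ such labels would combine into an assignment that satisfies all constraints inside the homes of $\Delta$ distinct parties. By (H), this is impossible for a NO instance. □

### 5.3. The QKP instance

Take $L=tD$ *slots*. Assign to each slot $e$ an element $\omega(e)\in\Omega$, using every element equally often. This is possible because $|\Omega|$ divides $N$. Every label is then active at $\omega(e)$ for exactly $L/m$ slots $e$.

The left side is a set $W$ of

$$w=mL=m^3D$$

vertices. For each slot $e$ and each trace $\vartheta$ that occurs at $\omega(e)$, choose $h(e,\vartheta)\in W$ uniformly and independently. For a label $j$ define

$$\Gamma(j)=\{h(e,\vartheta):\ j\text{ is active at }\omega(e)\text{ with trace }\vartheta\}.$$

The right side contains $D$ copies of every label, and enough dummy vertices to bring its size to $D\,2^D$. The cost between $u\in W$ and a copy of $j$ is 1 if $u\in\Gamma(j)$. All other costs are 0. All weights are 1, and $b=2L$.

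We have $n=w+D\,2^D$. Since $\ell=O(\sqrt k)$ and $N\le\log|\Sigma|+|\Omega|^R$,

$$w\le m^3\log n,\qquad n\le f_0(k)\,|\Sigma|^{O(\sqrt k)}\tag{9}$$

for a computable function $f_0$. The colorings and the labels are computed in time $2^{O(D)}|\Phi|^{O(1)}$. So the whole construction fits within the time bound of Proposition 5.2.

**Lemma 5.6.** *If $\Phi$ is a YES instance, then with probability at least $1-1/m^2$ the optimal value is at least $DLm/2$.*

**Proof.** Let $y$ encode a satisfying assignment, and let $\tau$ list the colors of its restrictions to the registers. Then $j_p=(p,y|_{X_p},\tau)$ is a label for every party $p$. At each slot, all active labels among these have the same trace. Hence $S=\bigcup_p\Gamma(j_p)$ has at most $L$ vertices. Together with the $tD=L$ copies of $j_1,\dots,j_t$, it forms a feasible solution of value $D\sum_p|\Gamma(j_p)|$.

The set $\Gamma(j_p)$ results from $L/m$ independent draws from $W$. The expected number of coinciding pairs among them is at most $(L/m)^2/(2w)=L/(2m^3)$. So $\sum_p|\Gamma(j_p)|$ falls short of $tL/m=mL$ by at most $L/(2m)$ in expectation. Markov's inequality completes the proof. □

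**Lemma 5.7.** *There is a constant $C$ such that, if $\Phi$ is a NO instance, then with probability at least $9/10$ the optimal value is at most $C\,DL\log^5m$.*

**Proof.** A feasible solution has at most $2L$ left vertices and at most $2L=2tD$ right vertices. Once the left vertices are fixed, it is best to take all copies of the $2t$ most valuable labels. So the optimal value is at most

$$D\cdot\max_{S,T}\ \sum_{j\in T}|\Gamma(j)\cap S|,\tag{10}$$

where $S$ ranges over the $2L$-subsets of $W$, and $T$ over the sets of at most $2t$ labels. The number of choices for $(S,T)$ is at most

$$\binom{mL}{2L}(2^D+1)^{2t}\le(2em)^{2L}.$$

Fix $S$ and $T$, and apply Lemma 5.5 to $T$. The exceptional pairs do not depend on $h$. Each of them concerns $L/|\Omega|$ slots, so together they contribute $O(L\log^5m)$ to the sum in (10).

Let $\mu(e,\vartheta)$ be the number of labels in $T$ that are active and not exceptional at $\omega(e)$ and have trace $\vartheta$. The remaining contribution is at most

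$$U=\sum_{e,\vartheta}\mu(e,\vartheta)\cdot\mathbf 1[h(e,\vartheta)\in S].$$

The summands are independent and lie in $[0,\Delta]$. The numbers $\mu(e,\vartheta)$ sum to at most $2tL/m=2mL$, and $|S|/w=2/m$. Hence $\mathbb E\,U\le4L$. From $\exp(x)\le1+2x$ on $[0,1]$ we get $\mathbb E\exp(U/\Delta)\le\exp(8L)$, and therefore

$$\Pr[\,U\ge10\Delta L\ln m\,]\le\exp(8L)\,m^{-10L}.$$

For large $m$, a union bound shows that with probability at least $9/10$ this event occurs for no choice of $(S,T)$. Since $\Delta=O(\log^4m)$, every sum in (10) is then $O(L\log^5m)$. □

**Proof of Theorem 5.1.** Put $r=\lfloor m/(4C\log^5m)\rfloor$. Compute an $r$-approximation for the constructed instance, and answer YES if it is feasible and its value exceeds $C\,DL\log^5m$. By Lemmas 5.6 and 5.7, a YES instance is accepted with probability at least $3/5$, and a NO instance with probability at most $1/10$. A constant number of repetitions reduces the error below $1/3$.

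For (a), note that $m=O(r\log^5r)$. By (9), we have $w/(r^3\log^{15}r)=O(\log n)$. The assumed algorithm therefore runs in time $f(r)\,n^{O(1)}$. Since $r$ depends only on $k$, the second bound in (9) yields a contradiction to Proposition 5.2.

For (b), we have $\lambda\le m^3+2$ by (9). The assumed algorithm then has ratio $O(m/\log^6m)$, which is at most $r$ for large $k$. This gives the same contradiction. □

The zero costs are not essential for the complete bipartite support. Replacing every $c_{ij}$ by $n^2c_{ij}+1$ makes all quadratic costs positive and preserves the gap up to a constant factor. Deleting the edges of cost zero instead gives Theorem 5.1 for DkS on bipartite graphs with a vertex cover of size $w$.

## 6. Conclusion

For QKP with non-negative costs, accepting a large ratio $r$ reduces the exponent in the running time from $w$ to $w/r^3$, up to powers of $\log r$. Under randomized ETH, and with a polynomial factor whose degree is independent of $r$, no larger power of $r$ can be gained, even on vertex series–parallel graphs.

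Two stronger statements remain open. First, Theorem 5.1 does not exclude algorithms whose polynomial factor has a degree that grows arbitrarily with $r$. Second, our reduction uses exponentially many types in terms of $r$, so its gap is tiny compared with $\log n$. It therefore does not exclude a polynomial time algorithm with ratio $O(w^{1/3-\varepsilon})$. It would also be interesting to remove the randomness from the reduction.
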